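# A One-Pass Proof of the 1/2 Bound for Distributed Greedy Satellite Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Brown and Li introduced a distributed greedy algorithm that assigns satellites to locations. When the location utilities are nondecreasing, submodular and zero on the empty set, they showed that it earns at least half of the optimal utility, and that the constant is tight. We give a one-paragraph proof of the guarantee. Beside the greedy assignment we grow a second set, which holds both the greedy and the optimal choice of each finalized satellite. Its utility grows at most twice as fast as that of the assignment. The proof uses no auxiliary lemma and covers every outcome of the random choices. A two-satellite instance attains 1/2 on one run, and a family of larger instances approaches 1/2 on all runs.

**Keywords:** submodular maximization, distributed greedy algorithm, efficiency ratio, satellite assignment

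## 1. INTRODUCTION

Every satellite in an Earth observing constellation has to decide where to point. Satellites that watch the same location collect overlapping data, so the utility of a location is naturally a submodular function of its observers. For this problem Qu et al. [2015] proposed an algorithm with no coordinator. All undecided satellites simultaneously pick a location of largest marginal utility, and each picked location keeps one of them. Their main result (Theorem 2 there) concerns nondecreasing submodular utilities that vanish on the empty set. It says that the efficiency ratio is at least 1/2 and that this constant cannot be improved. Their proof applies a general inequality of Nemhauser et al. [1978] to the final assignment, and then traces each term back to an iteration of the algorithm. Qu et al. [2019] later obtained a curvature-dependent bound and an asynchronous implementation.

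When agents decide one at a time, the bound 1/2 is due to Fisher et al. [1978], and several short proofs are known. Lehmann et al. [2006] use induction on a residual problem with modified utilities. Gharesifard and Smith [2017] use induction on a union of greedy and optimal prefixes of different lengths. Buchbinder et al. [2018] exchange optimal choices for greedy ones and show that a potential never decreases. The last two are the shortest proofs we know, and that of Gharesifard and Smith is the closest to ours. Bounding a union by interleaving its two parts also appears in Udwani [2021]. Udwani [2024] proves the sequential bound under a weaker form of submodularity tied to the order of arrival.

**Contribution of the paper.** We prove the full theorem of Qu et al. [2015] from the definitions, in one pass over the satellites. Charging an optimal choice to the greedy gain of the same agent, and taking the union of the two solutions in order, are ideas from the works above. The simplification is to treat the greedy and the optimal choice alike. One estimate bounds both by the greedy gain, and the factor 2 just counts them. No residual problem, exchange or reduction to a sequential algorithm is needed. We also show that the constant is tight on all runs of suitable instances. The original example shows this only for an unfavorable outcome of the random choice.

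Section 2 fixes the model. Section 3 states and proves the theorem and compares the proof with earlier ones. Section 4 studies the instances on which no random choice helps, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Problem Formulation

Let $\mathcal S$ and $\mathcal L$ be finite nonempty sets of satellites and locations. Location $\ell$ has a utility function $U_\ell:2^{\mathcal S}\to\mathbb R$. For any set of pairs $A\subseteq\mathcal S\times\mathcal L$, put

$$S_\ell(A)=\{s:(s,\ell)\in A\},\qquad U(A)=\sum_{\ell\in\mathcal L}U_\ell(S_\ell(A)).\tag{1}$$

We call $A$ an *assignment profile* if each satellite occurs in at most one of its pairs. Note that (1) defines $U$ on all sets of pairs, whether or not they are profiles. Let $A^*$ be a profile of maximum utility. When $U(A^*)>0$, the *efficiency ratio* of a profile $A$ is $r(A)=U(A)/U(A^*)$.

### 2.2 Submodular Utility Function

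**Assumption 1.** For every location $\ell$, all $T\subseteq S\subseteq\mathcal S$ and all $s\in\mathcal S$:

(a) $U_\ell(T)\le U_\ell(S)$ (nondecreasing);

(b) $U_\ell(S\cup\{s\})-U_\ell(S)\le U_\ell(T\cup\{s\})-U_\ell(T)$ (submodular);

(c) $U_\ell(\emptyset)=0$. □

Write $\rho_a(A)=U(A\cup\{a\})-U(A)$ for the marginal utility of a pair $a$. A pair affects only one term of (1), so

$$\rho_{(s,\ell)}(A)=U_\ell(S_\ell(A)\cup\{s\})-U_\ell(S_\ell(A)).\tag{2}$$

A satellite $s$ may have a limited range $R_s\subseteq\mathcal L$. As in Qu et al. [2015], this means that its marginal utility is zero outside $R_s$. We need ranges only in the examples.

## 3. THE DISTRIBUTED GREEDY ALGORITHM

### 3.1 Algorithm and Performance Guarantee

The algorithm of Qu et al. [2015] starts from $A^0=\emptyset$. Iteration $k=0,1,\dots$ has three steps.

1. **Pick.** Every satellite $s$ that has not finalized picks a location $\ell$ maximizing $\rho_{(s,\ell)}(A^k)$. Ties are broken at random.
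2. **Finalize.** At each picked location, exactly one of the satellites that picked it is selected at random and finalizes there.
3. **Update.** The newly finalized pairs are added to $A^k$, giving $A^{k+1}$.

Some satellite finalizes in every iteration, so all have done so after at most $|\mathcal S|$ iterations. The resulting profile is the output $A^D$. A *run* is an execution with any fixed outcome of the random choices.

**Theorem 1** (Qu et al. [2015], Theorem 2). Under Assumption 1, every run satisfies

$$U(A^D)\ge\tfrac12\,U(A^*).$$

The bound is tight: some instance satisfying Assumption 1 has a run with $r(A^D)=1/2$. □

### 3.2 Proof of Theorem 1

**Proof of the bound.** Start with $A=B=\emptyset$ and visit the satellites in the order in which they finalize, in any order within an iteration. On visiting $s$, add to $A$ its pair in $A^D$, and add to $B$, one at a time, its one or two pairs in $A^D\cup A^*$. Suppose that $s$ finalizes in iteration $k$, and let $g=\max_\ell\rho_{(s,\ell)}(A^k)\ge0$. Then $U(A)$ rises by exactly $g$, since no other satellite finalizes at the same location in iteration $k$. On the other hand $B\supseteq A^k$, so by (2) and submodularity each pair $(s,\ell)$ added to $B$ raises $U(B)$ by

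$$\rho_{(s,\ell)}(B)\le\rho_{(s,\ell)}(A^k)\le g.\tag{3}$$

Both utilities start at zero, so $U(B)\le2U(A)$ after every visit. At the end $A=A^D$ and $B\supseteq A^*$. Since every $U_\ell$ is nondecreasing, $U(A^*)\le U(B)\le2U(A^D)$. □

**Proof of tightness.** Given ranges and weights $w_\ell>0$, let

$$U_\ell(S)=\begin{cases}w_\ell&\text{if }\ell\in R_s\text{ for some }s\in S,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Adding $s$ to $S$ gains $w_\ell$ if $s$ has $\ell$ in range and no member of $S$ does, and gains zero otherwise. Hence Assumption 1 holds.

Take two locations of weight 1 and two satellites with $R_{s_1}=\{\ell_1,\ell_2\}$ and $R_{s_2}=\{\ell_1\}$. The profile $\{(s_1,\ell_2),(s_2,\ell_1)\}$ has the optimal utility 2. In one run both satellites pick $\ell_1$ and $s_1$ is selected. Then $s_2$ gains nothing wherever it goes, so $U(A^D)=1$. □

### 3.3 Comparison with Earlier Proofs

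Let $G_i$ and $O_i$ be the sets of greedy and optimal pairs of the first $i$ satellites visited. Our proof maintains

$$U(G_i\cup O_i)\le2U(G_i).\tag{5}$$

The closest earlier proofs work as follows.

- **Qu et al. [2015]** telescope from $A^D$ to $A^D\cup A^*$ and use submodularity to move all marginals to $A^D$ (their Lemma 2). They then group the terms by iteration, use submodularity again to move them to $A^k$, and telescope a second time. Our proof has one pass and one appeal to submodularity.
- **Gharesifard and Smith [2017]**, in the proof of their Lemma 4.1, maintain the staggered inequality $U(G_{i-1}\cup O_i)\le U(G_{i-1})+U(G_i)$. Their step applies the union–intersection form of submodularity to two mixed sets and cancels a common term. Our step reads (3) directly from Assumption 1(b) and the greedy rule.
- **Buchbinder et al. [2018]**, in their Lemma 3.2, show that $U(G_i)+U(G_i\cup(A^*\setminus O_i))$ is nondecreasing. The mixed set gains one pair and loses another, and each step chains three inequalities through an intermediate set. Our sets only grow, and the two inequalities in (3) cover every insertion.

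The last two proofs are stated for sequential decisions. To deduce Theorem 1 from them, one must also check that a distributed run can be replayed as a sequential greedy run. Our proof avoids that check, because (3) compares directly with the profile $A^k$ that the satellite saw.

*Remark 1.* Inequality (5) is not itself new, since it follows easily from either sequential analysis. What we use is that it can be maintained directly, with nothing sharper carried along. Those two proofs are already short, so the saving over them is smaller than the saving over the original proof.

## 4. CASE STUDY: TIGHTNESS ON EVERY RUN

The example in Section 3.2 is that of Qu et al. [2015] with its two small parameters set to zero. Their discussion awards $\ell_1$ to $s_1$ because of its slightly larger marginal utility, although the algorithm selects at random. If $s_2$ is selected instead, then $s_1$ moves to $\ell_2$ and the output is optimal. Under uniform selection, the expected ratio in their example therefore tends to 3/4.

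One may ask whether the constant improves in expectation, or under a better selection rule. It does not.

**Proposition 1.** For every integer $n\ge1$ there is an instance with $2n$ satellites, satisfying Assumption 1, on which every run has

$$r(A^D)\le\frac{n^2+2n+2}{2n^2+n}.$$

The right side tends to $1/2$ as $n\to\infty$. □

**Proof.** Use the utilities (4). For $i=1,\dots,n$, take a location $x_i$ of weight $n+1$ and a location $y_i$ of weight $n$. Add one location $z$ of weight $n+2$. The satellites are $p_i$, with range $\{x_i,y_i\}$, and $q_i$, with range $\{x_i,z\}$.

In the first iteration the unique best choice of $p_i$ is $x_i$, and that of $q_i$ is $z$. Thus $p_i$ is alone at $x_i$ and finalizes there. No other satellite has $y_i$ in range, so the locations $y_i$ contribute nothing, and $U(A^D)\le n(n+1)+(n+2)$. Sending each $p_i$ to $y_i$ and each $q_i$ to $x_i$ shows that $U(A^*)\ge n(2n+1)$. □

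## 5. CONCLUSION

Under Assumption 1, the guarantee for the distributed greedy algorithm reduces to a count. Each satellite brings at most two pairs to the union of the greedy and optimal profiles. When the satellites are taken in order of finalization, neither pair adds more than that satellite's greedy gain. The resulting constant 1/2 is attained on a single run, and it cannot be improved in expectation or by any rule for breaking ties and selecting among competing satellites.
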